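# Effective SNR Features for Adaptation in MIMO-OFDM Wireless Systems: Tight Bounds for All Codes

Claude

*Autonomous unpublished manuscript*

## Abstract

Link adaptation in MIMO-OFDM systems compresses the channel into a few features, from which a classifier selects a modulation and coding scheme. Consistency theorems show that the classifier makes the best use of its features, but leave open what the features have discarded. In this paper we determine how far the channel can be compressed. We assume a fixed finite constellation, a fixed SNR range, ideal interleaving and optimal decoding. Let $D=1$ for linear equalization and $D=N_s^2$ for joint detection of $N_s$ streams. We prove that $O(\log^D(1/\epsilon))$ exponential effective SNRs determine the frame error rate curve of every code, of every length, up to a factor $1+\epsilon$ in SNR and any fixed factor $1+\delta$ in error rate. A matching lower bound holds for all continuous feature maps. Ordered SNRs need $\Theta(1/\epsilon)$ features for the same guarantee. We also show that the channel description needs $\Theta(\log^{D+1}(1/\epsilon))$ bits, and that learning the adaptation rule needs $\exp\Theta(\log^{D+1}(1/\epsilon))$ samples.

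## I. Introduction

A codeword in a MIMO-OFDM system is spread over many subcarriers and spatial streams of unequal quality. To select a modulation and coding scheme (MCS), the transmitter must predict the frame error rate (FER) of each candidate. The FER depends on all the subchannels, in a way that changes from code to code.

Practical systems therefore summarize the channel first. Effective SNR mappings average a fixed function of the subchannel SNRs, usually an exponential or a mutual information, and are calibrated by simulation [3]. Empirical counterparts exist for nonlinear MIMO detectors [4], [5]. Daniels, Caramanis and Heath [2] use four ordered SNRs. On those features, Yun and Caramanis [1] train a weighted support vector machine and establish consistency for the expected rate. Their benchmark is the best rule that sees the four features, which may be far from the best rule that sees the channel.

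The closest rigorous results answer different questions. Reliable channel regions [7] give sufficient conditions for decoding particular ensembles. Stochastic orders of fading distributions [8] compare single-letter quantities such as capacity. The less noisy order [9] compares information measures for all codes, and its approximate version [10] loses an amount proportional to the block length. Block error bounds can be moved from the binary symmetric channel to other symmetric channels when the minimum distance grows [11]. We know of no earlier result that determines how many features are needed to predict the FER of all codes.

In this paper we find that number up to a constant factor, together with the corresponding numbers of bits and training samples. The optimal features are exponential effective SNRs at several parameter values. They do not depend on the code, its length, the target FER or the fading distribution, and their number does not depend on the number of subcarriers. The upper bound rests on a surrogate for the FER that is analytic in each subchannel. Its approximation error is small *relative to the benefit of extra power*, so errors do not accumulate along the codeword. The lower bound recovers the Fourier coefficients of the SNR distribution from the decoding thresholds of codes.

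Section II gives the model and a motivating example. Section III proves the two bounds on the number of features. Section IV derives the consequences for rate, memory and training, and Section V concludes.

## II. Link Adaptation from Channel Features

### A. System Model

*1) MIMO-OFDM Systems:* Fix a finite constellation $\mathcal X\subset\mathbb R^d$ and a $D$-dimensional space $\mathbb V$ of real symmetric $d\times d$ matrices containing the identity $\mathbf I$. For fixed $0<a<b$, the subchannel states form the set
$$\mathcal G=\{G\in\mathbb V: a\mathbf I\preceq G\preceq b\mathbf I\}.$$
The receiver knows $G$ and observes the matched filter output
$$Y=GX+G^{1/2}Z,\qquad Z\sim\mathcal N(0,\mathbf I).\tag{1}$$
There are two main cases.

- In the post-processing SNR model of linear equalization, each stream on each subcarrier is a separate subchannel. Then $G=\gamma\mathbf I$ and $D=1$.
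- Under joint detection of $N_s$ streams, with channel $\mathbf H$ and precoder $\mathbf F$, the state is the real form of $2E_s(\mathbf{HF})^*\mathbf{HF}/\sigma^2$. Then $d=2N_s$ and $D=N_s^2$.

For the lower bounds we assume that $\mathcal X$ contains a cube $\{\pm\alpha\}^d$, as it does for BPSK with $d=1$ and for square QAM. We rescale so that $\alpha=1$.

A *channel* is a tuple $\mathbf G\in\mathcal G^N$. A *profile* is a probability measure on $\mathcal G$, and the profile of a channel is its empirical distribution. We use the standard ideal interleaver [6], [7], which assigns each symbol independently to a uniformly chosen subchannel. The states along a codeword are then i.i.d. from the profile.

A *code* $\mathcal C$ of length $n$ is any joint distribution of a finite-valued message $U$ and a word $X^n\in\mathcal X^n$. Thus random label bits are allowed, and $U$ may be a single information bit. Our lower bounds use only uniform messages and deterministic encoders.

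Let $P_e(\mathcal C,\mu,t)$ be the MAP error probability for $U$ under profile $\mu$ when all states are multiplied by a power gain $t$. It is nonincreasing in $t$. We omit $\mathcal C$ when it is clear.

*2) Feature Model:* Fix $\delta>0$. Let $0<\epsilon\le1/4$ and put $\Lambda=\log(1/\epsilon)$. We write $\mu\approx_\epsilon\nu$ if, for every code and every $t\in[1/2,2]$,
$$P_e(\mathcal C,\nu,(1+\epsilon)t)\le(1+\delta)P_e(\mathcal C,\mu,t),\tag{2}$$
and the same holds with $\mu$ and $\nu$ exchanged. A feature map is *$\epsilon$-sufficient* if channels with equal features have profiles related in this way. The guarantee is multiplicative, so it applies at arbitrarily small FER.

Fix linear coordinates $\gamma_1,\dots,\gamma_D$ on $\mathbb V$ that are positive on $\mathcal G$. Under joint detection these can be the SNRs along $N_s^2$ fixed test beams. Our features are
$$\Phi_L(\mu)=\Big(\int e^{-\sum_r j_r\gamma_r(G)}\,d\mu(G)\Big)_{j\in\mathbb Z_{\ge0}^D,\ 1\le j_1+\dots+j_D\le L}.\tag{3}$$
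There are $\binom{L+D}{D}-1$ of them. For $D=1$ they are equivalent to the exponential effective SNRs with parameters $1,1/2,\dots,1/L$.

Positive constants $c,C$ may change from line to line. They depend only on $\mathcal X,\mathbb V,a,b,\delta$ and the chosen coordinates.

*3) Learning Model:* A *menu* is a finite list of codes $\mathcal C_j$ with positive rates $R_j$, together with an idle option of rate and FER zero. Fix a target $\mathcal T$ with $0<(1+\delta)\mathcal T<1$. As in [1], the label of a channel is a highest-rate option whose FER is at most $\mathcal T$. The learner knows the rates and receives i.i.d. labeled channels, but has no model of the codes.

A decision $j$ is *$\epsilon$-good* at $\mu$ if

- $P_e(\mathcal C_j,\mu,1+\epsilon)\le(1+\delta)\mathcal T$, and
- $R_j\ge R_i$ for every $i$ with $P_e(\mathcal C_i,\mu,1/(1+\epsilon))\le\mathcal T/(1+\delta)$.

### B. What Ordered SNRs Miss: An Example

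*Example 1:* For one stream and $N=52$, the features in [1], [2] are the SNRs of ranks 5, 10, 23 and 40. Let one channel have 23 subcarriers at SNR $a$ and 29 at SNR $b$. Let another have 39 at $a$ and 13 at $b$. Both have features $(a,a,a,b)$.

For small $a$ and large $b$, their BPSK capacities are close to $29/52$ and $13/52$ bits. A long rate-$1/2$ code can therefore be reliable on the first channel and fail on the second. No classifier using these features can tell the two apart.

Adding capacity as a fifth feature repairs this example, but other codes respond to other properties of the profile. We need features that serve all codes at once.

## III. Effective SNR Features for All Codes

We first reduce the comparison of two profiles to an inequality for a single symbol. We then show that the features (3) imply this inequality, and that no continuous features do essentially better.

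### A. A Smooth Surrogate for the Frame Error Rate

Let $p=1+1/\delta$. Every probability vector $\pi$ satisfies
$$\|\pi\|_\infty\le\|\pi\|_p\le\|\pi\|_\infty^{1-1/p}\le1-\frac{1-\|\pi\|_\infty}{1+\delta}.\tag{4}$$
Take $\pi$ to be the posterior of $U$, and define $\tilde P=1-\mathbb E\|\pi\|_p$. Then
$$\tilde P\le P_e\le(1+\delta)\tilde P.\tag{5}$$
The quantity $\mathbb E\|\pi\|_p$ underlies Arimoto's conditional entropy, whose relation to MAP error is well known [12].

Let $\varphi_G$ be the density of $\mathcal N(0,G)$, and let $\ell_x=\exp(x^\top y-x^\top Gx/2)$. The output density in (1) is $\ell_x\varphi_G$. For a nonnegative array $w=(w_{ux})$ with finitely many rows and total mass $|w|$, define
$$f_u=\sum_xw_{ux}\ell_x,\qquad g_w(G)=\int\|f\|_p\,\varphi_G\,dy.$$
We write $\partial_B$ for the derivative with respect to $G$ in a direction $B$.

*Lemma 1:* Let $\mathcal G^+=\{G\in\mathbb V:\frac a2\mathbf I\preceq G\preceq3b\mathbf I\}$. There is a bounded convex open set $\Omega\subset\mathbb V+i\mathbb V$ containing $\mathcal G^+$ such that, for every $w$, some number $E_w\ge0$ satisfies the following.

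(a) The function $g_w$ extends holomorphically to $\Omega$, and $|\partial_Bg_w|\le C\|B\|E_w$ there.

(b) On $\mathcal G^+$, we have $\partial_Bg_w\ge c\lambda_{\min}(B)E_w$ for all $B\succeq0$.

(c) On $\mathcal G^+$, we have $E_w\le C(|w|-g_w)$.

The constants do not depend on the number of rows.

*Proof:* Discard zero rows, and put
$$w_u=\sum_xw_{ux},\qquad P_u=(w_{ux}/w_u)_x,\qquad W=\Big(\sum_uw_u^p\Big)^{1/p},$$
$$E_w=W^{1-2p}\sum_{u,v}w_u^pw_v^p\,\|P_u-P_v\|_1^2.$$

We differentiate by the heat equation, as in the I-MMSE relation [13]. With gradients taken in $y$,
$$\partial_B\varphi_G=\tfrac12\operatorname{tr}(B\nabla^2\varphi_G),\qquad\partial_Bf_u=-\tfrac12\operatorname{tr}(B\nabla^2f_u).$$
After two integrations by parts, the terms containing first derivatives of the norm cancel. The Hessian of the norm has entries
$$(p-1)\big(\|f\|_p^{1-p}f_u^{p-2}1_{u=v}-\|f\|_p^{1-2p}f_u^{p-1}f_v^{p-1}\big).$$
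Writing $r_{uv}=f_v\nabla f_u-f_u\nabla f_v$, we obtain
$$\partial_Bg_w=\frac{p-1}4\sum_{u,v}\int\|f\|_p^{1-2p}(f_uf_v)^{p-2}\,r_{uv}^\top Br_{uv}\,\varphi_G\,dy.\tag{6}$$
For $\xi\in\mathbb R^{\mathcal X}$, let $f_\xi=\sum_x\xi_x\ell_x$ and $r(\xi,P)=f_P\nabla f_\xi-f_\xi\nabla f_P$. Since $r(P,P)=0$,
$$r_{uv}=w_uw_v\,r(P_u-P_v,P_v).\tag{7}$$

To prove (a), let $\Omega$ be a complex neighborhood of $\mathcal G^+$ of small fixed radius. We choose the radius so that, for all real $y$,
$$|\varphi_G(y)|\le Ce^{-c|y|^2},\qquad|\arg\ell_x|\le\pi/(3p).$$
A sum of complex numbers with arguments in $[-\pi/3,\pi/3]$ has modulus at least half the sum of their moduli. Apply this to $f_u$ and then to $\sum_uf_u^p$. It follows that $(\sum_uf_u^p)^{1/p}$ is holomorphic, and that both
$$|f_u|/w_u\quad\text{and}\quad\Big|\sum_uf_u^p\Big|^{1/p}\Big/W$$
lie between $e^{-C(1+|y|)}$ and $e^{C(1+|y|)}$. Hence both sides of (6) extend holomorphically to $\Omega$. By (7),
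$$|r_{uv}|\le w_uw_v\|P_u-P_v\|_1e^{C(1+|y|)}.$$
Substitution in (6) gives (a).

For (b), we claim that
$$\int_{|y|\le1}|r(\xi,P)|^2dy\ge c\|\xi\|_1^2\tag{8}$$
whenever $\sum_x\xi_x=0$, $P$ is a probability vector and $G\in\mathcal G^+$. If the integral is zero, then $f_\xi/f_P$ is constant on the ball. Distinct exponentials are linearly independent, so $\xi$ is a multiple of $P$, which forces $\xi=0$. Compactness in $(\xi,P,G)$ with $\|\xi\|_1=1$ now gives (8). All terms of (6) are nonnegative for $B\succeq0$. Restricting the integral to $|y|\le1$ and using (7) and (8) proves (b).

For (c), let $*$ index a largest $w_u$. Every nonzero term of $E_w$ has $u\ne*$ or $v\ne*$, so
$$E_w\le8W^{1-p}\sum_{u\ne*}w_u^p\le8\sum_{u\ne*}w_u.$$
By (4), on $|y|\le1$ we have
$$(1+\delta)(\|f\|_1-\|f\|_p)\ge\min_v\sum_{u\ne v}f_u\ge c\sum_{u\ne*}w_u.$$
Since $\int\|f\|_1\varphi_G\,dy=|w|$, this proves (c). ■

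The same number $E_w$ appears in (a) and (b). A small power gain can therefore pay for the approximation error at each symbol separately.

*Lemma 2:* There is a constant $c_0>0$ with the following property. Suppose that for all $w$ and all $t\in[1/2,2]$,
$$\Big|\int g_w(tG)\,d(\mu-\nu)(G)\Big|\le c_0\epsilon E_w.\tag{9}$$
Then every code satisfies $\tilde P(\nu,(1+\epsilon)t)\le\tilde P(\mu,t)$ for these $t$, and $\mu\approx_\epsilon\nu$.

*Proof:* By Lemma 1(b), we can choose $c_0$ so that $g_w((1+\epsilon)tG)-g_w(tG)\ge c_0\epsilon E_w$ on $\mathcal G$. Then (9) gives
$$\int g_w((1+\epsilon)tG)\,d\nu\ge\int g_w(tG)\,d\mu.\tag{10}$$
Given the states, $\mathbb E\|\pi\|_p$ equals
$$F(G_1,\dots,G_n)=\int\Big\|\Big(\sum_{x^n}\Pr(u,x^n)\prod_i\ell_{x_i}(y_i,G_i)\Big)_u\Big\|_p\prod_i\varphi_{G_i}(y_i)\,dy_i.\tag{11}$$
With $(y_j,G_j)$ fixed for all $j\ne i$, the integral over $y_i$ is $g_w(G_i)$, where
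$$w_{ux}=\sum_{x^n:\,x_i=x}\Pr(u,x^n)\prod_{j\ne i}\ell_{x_j}(y_j,G_j).$$
We now change the state distribution of one symbol at a time, as in the tensorization of the less noisy order [9], [10]. By (10), no replacement decreases $\mathbb EF$. This proves the first claim. The second follows from (5) and symmetry. ■

### B. Sufficient Features

*Theorem 3:* There are constants $C_1,C_2$ such that, with $L=\lceil C_1\Lambda\rceil$,
$$\|\Phi_L(\mu)-\Phi_L(\nu)\|_\infty\le\epsilon^{C_2}\quad\Longrightarrow\quad\mu\approx_\epsilon\nu.$$
In particular, $O(\Lambda^D)$ features are $\epsilon$-sufficient for every $N$.

The proof matches moments of the state distribution. A related use of moment matching, for input distributions, appears in [15]. We need Pleśniak's uniform version of the Bernstein–Walsh–Siciak theorem [14]:

> Let $\mathcal K\subset\mathbb C^D$ be compact and polynomially convex, and let $O\supset\mathcal K$ be open. There are $C,c>0$ such that every holomorphic $h$ on $O$ with $|h|\le1$ is within $Ce^{-cL}$ on $\mathcal K$ of a polynomial of degree at most $L$.

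Compact subsets of $\mathbb R^D$ are polynomially convex.

*Proof:* Let $\mathcal K\subset(0,1)^D$ be the image of $\mathcal G$ under $z_r=e^{-\gamma_r(G)}$. The inverse map $G(z)$ is holomorphic on a neighborhood $O$ of $\mathcal K$. Shrink $O$ so that $tG(z)\in\Omega$ for all $t\in[1/2,2]$.

By Lemma 1(a), the function $g_w(tG(z))-g_w(a\mathbf I)$ is bounded by $CE_w$ on $O$. It is therefore within $Ce^{-cL}E_w$ on $\mathcal K$ of a polynomial $Q$ of degree at most $L$.

The set $\mathcal K$ contains a fixed cube, and $|Q|\le CE_w$ there. Expanding in Chebyshev polynomials on that cube shows that the absolute values of the monomial coefficients of $Q$ sum to at most $e^{CL}E_w$. The averages of the nonconstant monomials are the features (3). Hence the left side of (9) is at most
$$\big(Ce^{-cL}+e^{CL}\|\Phi_L(\mu)-\Phi_L(\nu)\|_\infty\big)E_w.$$
Choosing first $C_1$ and then $C_2$ large enough gives (9), and Lemma 2 applies. ■

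### C. Necessary Features

Part (a) of the next theorem covers every continuous feature map, including order statistics and learned neural features. Part (b) covers effective SNR mappings calibrated to the code in use.

*Theorem 4:* Fix $\beta\in(0,1)$. Let $\epsilon$ be sufficiently small and let $k\le c\Lambda^D$.

(a) Suppose $N\ge1/\epsilon$ and $\Phi:\mathcal G^N\to\mathbb R^k$ is continuous. There are two channels with equal features, with profiles $\mu$ and $\nu$, and a code of length at most $\epsilon^{-2}$ such that
$$P_e(\mathcal C,\mu,1/(1+\epsilon))\le\beta,\qquad P_e(\mathcal C,\nu,1+\epsilon)\ge1-\beta.\tag{12}$$

(b) There is a single code such that, for any functions $\psi_1,\dots,\psi_k:\mathcal G\to\mathbb R$, two finitely supported profiles with the same averages of all the $\psi_j$ satisfy (12).

Taking $\beta<1/(2+\delta)$ and using Theorem 3, we see that for $N\ge1/\epsilon$ the least dimension of a continuous $\epsilon$-sufficient map is $\Theta(\Lambda^D)$.

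The proof needs some notation and two lemmas. Restrict the inputs to $\{\pm1\}^d$ and let $q=2^d$. Let $I_P(G)$ be the mutual information of (1), in nats, with input distribution $P$. For a signed measure $\sigma$, write $I_P(\sigma)=\int I_P\,d\sigma$. The homogeneous extension to $w\in\mathbb R_{\ge0}^q$ is
$$I_w(G)=\int\Big(\sum_xw_x\ell_x\log\ell_x-f_w\log f_w\Big)\varphi_G\,dy+|w|\log|w|.\tag{13}$$
Its derivative in $w_x$ is the divergence from the output given $x$ to the mixture output. This is at most $C$ on $\mathcal G^+$, so $I_w$ is $C$-Lipschitz in $w$.

Also, an observation at state $tG$ is equivalent to conditionally independent observations at $G$ and $(t-1)G$. Therefore
$$0\le I_P(tG)-I_P(G)\le C(t-1)\qquad(t\ge1,\ G\in\mathcal G^+).\tag{14}$$

Let $B_1,\dots,B_D$ be an orthonormal basis of $\mathbb V$ for the trace inner product, and let $h=(b-a)/(2D)$. For an integer $M\ge4$, define the grid
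$$\mathcal Z=\Big\{\tfrac{a+b}2\mathbf I+\tfrac hM\sum_jz_jB_j:\ z\in\{0,\dots,M-1\}^D\Big\}\subset\mathcal G.$$
We identify signed measures on $\mathcal Z$ with vectors in $\mathbb R^{M^D}$.

*Lemma 5:* There are a number $\kappa\ge e^{-CM}$ and a space $V$ of signed measures on $\mathcal Z$ of total mass zero, with $\dim V\ge M^D-2$, such that the following holds. For every Euclidean unit vector $s\in V$, some convex combination $\phi_s$ of at most $M^D$ functions $I_P$ satisfies
$$\phi_s(\sigma)=-\kappa\langle s,\sigma\rangle\qquad\text{for all }\sigma\in V.$$

*Proof:* Let $\sigma$ have mass zero and $\|\sigma\|_1=1$. Suppose that $|I_P(\sigma)|\le\tau$ for all $P$, where $0<\tau\le1$. The first two steps show that $\tau\ge e^{-CM}$.

*Step 1: The Hellinger transform is small.* For $v\in\mathbb R_{\ge0}^q$ and $S\subseteq\{\pm1\}^d$, let $v_S=\sum_{x\in S}v_x$. Then
$$A(v):=\int_0^\infty\prod_x(1-e^{-tv_x})\frac{dt}{t^2}=\sum_S(-1)^{|S|}v_S\log v_S.$$
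To see this, expand the product and use
$$\int_0^\infty(e^{-t\lambda}-1+t\lambda e^{-t})t^{-2}dt=\lambda\log\lambda-\lambda.$$
Constant and linear terms cancel in the alternating sum because $q\ge2$.

Apply the same cancellation to (13), and recall that $\sigma$ has mass zero. We get
$$T_\sigma(w):=\iint A\big((w_x\ell_x)_x\big)\varphi_G\,dy\,d\sigma=-\sum_S(-1)^{|S|}I_{w1_S}(\sigma).$$
Thus $|T_\sigma(w)|\le2^q\tau|w|$.

Let $\theta\in\mathbb C^q$ satisfy $\sum_x\theta_x=1$ and $0<\operatorname{Re}\theta_x<1$. Fix one input $x_0$ and set $w_{x_0}=1$. We use the identity
$$\int_0^\infty(1-e^{-\lambda r})r^{-\theta_x-1}dr=-\Gamma(-\theta_x)\lambda^{\theta_x}$$
once for each $w_x$ with $x\ne x_0$, and once for the variable $t$ in $A$. The result is
$$\int T_\sigma(w)\prod_{x\ne x_0}w_x^{-\theta_x-1}dw_x=H(\theta)\prod_x\big(-\Gamma(-\theta_x)\big).\tag{15}$$
Here $H$ is the Hellinger transform [19],
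$$H(\theta)=\iint\prod_x\ell_x^{\theta_x}\,\varphi_G\,dy\,d\sigma=\int e^{-\operatorname{tr}(G\Sigma_\theta)/2}\,d\sigma,$$
with
$$\Sigma_\theta=\sum_x\theta_xxx^\top-\Big(\sum_x\theta_xx\Big)\Big(\sum_x\theta_xx\Big)^{\!\top}.$$
The same computation with $|\sigma|$ and $\operatorname{Re}\theta$ has nonnegative integrands, and its inner integral over $y$ is at most one by Hölder's inequality. This justifies Fubini's theorem.

Now take $\operatorname{Re}\theta_x=1/q$ for all $x$, and let $\zeta\ge0$. The box $\max_x|\log w_x|\le\zeta$ contributes at most $C\tau e^{C\zeta}$ to (15). Each region $\pm\log w_x>\zeta$ contributes at most $Ce^{-\zeta/(2q)}$. For this, compare with (15) for $|\sigma|$ and the real exponents
$$\theta_x=\tfrac1q\mp\tfrac1{2q},\qquad\theta_{x_0}=\tfrac1q\pm\tfrac1{2q},$$
all other exponents being $1/q$.

Choose $\zeta=c\log(1/\tau)$. Stirling's formula gives $|\Gamma(-1/q+i\omega)|\ge ce^{-2|\omega|}$. Therefore
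$$|H(\theta)|\le C\tau^c\exp\Big(2\sum_x|\operatorname{Im}\theta_x|\Big).\tag{16}$$

*Step 2: The Fourier coefficients are small.* For a vector $u$ and a symmetric matrix $v$ with zero diagonal, put
$$\theta_x=\frac1q\Big(1+i\sqrt M\sum_ju_jx_j+iM\sum_{j<l}v_{jl}x_jx_l\Big).$$
Then $\Sigma_\theta=\mathbf I+M(uu^\top+iv)$, and $H$ extends to an entire function of the coordinates $(u_j,v_{jl})$.

When all coordinates lie in $[-1,1]$, (16) gives $|H|\le\tau^ce^{CM}$. For fixed $\varrho\ge2$, we also have $|H|\le e^{C_\varrho M}$ on the polydisc of radius $2\varrho$.

The two-constants theorem [20] gives $\chi>0$ with this property: a holomorphic function bounded by $1$ on $|z|<2\varrho$, and by $\eta\le1$ on $[-1,1]$, is bounded by $\eta^\chi$ on $|z|\le\varrho$. Applying it to one coordinate at a time yields
$$|H|\le\tau^{c}e^{CM}\quad\text{on the polydisc of radius }\varrho,\tag{17}$$
with constants depending on $\varrho$.

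For $z\in\{0,\dots,M-1\}^D$, let $\Sigma=-(4\pi i/h)\sum_jz_jB_j$. We obtain $\Sigma_\theta=\Sigma$ by choosing complex coordinates with
$$u_j^2=(\Sigma_{jj}-1)/M,\qquad iv_{jl}=\Sigma_{jl}/M-u_ju_l.$$
These coordinates are bounded by a constant $\varrho$ independent of $M$. At this point $H$ is, up to a factor of modulus one, the discrete Fourier coefficient of $\sigma$ at frequency $z$. Fourier inversion and (17) give
$$1=\|\sigma\|_1\le M^D\tau^ce^{CM}.$$
Hence $\max_P|I_P(\sigma)|\ge e^{-CM}$.

*Step 3: Every direction is attained.* Let $dP$ be the uniform distribution on the simplex. Let $V$ consist of the signed measures of mass zero with $\int I_P(\sigma)\,dP=0$.

Take $\sigma\in V$ with $\|\sigma\|_1=1$. Since $P\mapsto I_P(\sigma)$ is $C$-Lipschitz and has mean zero,
$$\max_PI_P(\sigma)\ge\tfrac12\int|I_P(\sigma)|\,dP\ge c\big(\max_P|I_P(\sigma)|\big)^q\ge e^{-CM}=:\kappa.$$
By homogeneity, $\max_PI_P(\sigma)\ge\kappa\|\sigma\|_2$ on $V$. The left side is the support function of the compact convex hull of the functionals $I_P|_V$. That hull therefore contains the ball of radius $\kappa$. Carathéodory's theorem bounds the number of terms by $\dim V+1\le M^D$. ■

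The second lemma is the standard coding theorem and strong converse for constant composition codes [18], in the uniform form that we need.

*Lemma 6:* Let $\phi$ be a convex combination of $J$ functions $I_P$. Let $R>0$ and $\Delta,\beta\in(0,1)$. Let $\mathcal A$ be a finite set of state distributions on $\mathcal G^+$, each with $\phi\ge R+\Delta$. There is a code of length
$$n=\big\lceil C(J+|\mathcal A|)^2/(\beta\Delta)^2\big\rceil$$
whose FER is at most $\beta$ on $\mathcal A$, and at least $1-\beta$ for every state distribution on $\mathcal G^+$ with $\phi\le R-\Delta$.

*Proof:* Split the positions into $J$ blocks, with lengths and input types obtained by rounding the combination $\phi$. Let $P^{(i)}$ be the type of the block containing position $i$. Draw $\lceil e^{nR}\rceil$ independent words uniformly among those with these block types. Put
$$\imath(x^n)=\sum_i\log\frac{\ell_{x_i}(Y_i,G_i)}{f_{P^{(i)}}(Y_i,G_i)}.$$
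For the transmitted word, $\imath$ has mean $n\phi(\mu)+O(J)$ and variance at most $Cn$. For an independent word, $\mathbb Ee^{\imath}\le(n+1)^{qJ}$, by the usual lower bound on the probability of a type class.

Decoding with threshold $n(R+\Delta/2)$ therefore has average error at most
$$C/(n\Delta^2)+(n+1)^{qJ}e^{-n\Delta/2}$$
on each member of $\mathcal A$. The sum over $\mathcal A$ is at most $\beta$, so one codebook works for all of them.

Now let $\phi(\mu)\le R-\Delta$. Change measure to the product output distribution on the event $\imath\le n(R-\Delta/2)$, and apply Chebyshev's inequality to its complement. For every such codebook and every decoder, the success probability is at most $e^{-n\Delta/2}+C/(n\Delta^2)\le\beta$. ■

*Proof of Theorem 4:* Choose $M=\lfloor c\Lambda\rfloor$, with $c$ small enough that $\kappa M^{-D}\ge\epsilon^{1/4}$. Then $m:=\dim V\ge c\Lambda^D$. We prove both parts for $k<m$.

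Let $\mu_0$ be uniform on $\mathcal Z$. For each unit vector $s\in V$, the measure $\mu_s=\mu_0+M^{-D}s$ is a profile. Lemma 5 gives
$$\phi_s(\mu_{s'})-\phi_s(\mu_s)=\tfrac12\kappa M^{-D}\|s-s'\|_2^2.\tag{18}$$

We turn $\mu_s$ into a channel. Take the step function on $[0,1]$ that runs through $\mathcal Z$ in a fixed order, with step lengths given by $\mu_s$. Let $\mathbf G(s)\in\mathcal G^N$ list its averages over $N$ equal intervals. The map $s\mapsto\mathbf G(s)$ is continuous. At most $M^D$ intervals contain a jump, so the profile $\nu_s$ of $\mathbf G(s)$ is within $M^D\epsilon$ of $\mu_s$ in total variation.

By (14), this rounding and a gain of $(1+\epsilon)^{\pm1}$ together change any $\phi_s$ by at most $CM^D\epsilon\le\sqrt\epsilon/8$. If $\|s-s'\|_2\ge\epsilon^{1/8}$, then (18) is at least $\sqrt\epsilon/2$. Apply Lemma 6 with $R=\phi_s(\mu_s)+\sqrt\epsilon/4$ and $\Delta=\sqrt\epsilon/8$. We obtain the following statement.

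> **(S)** Let $\beta'\in(0,1)$, let $s\in V$ be a unit vector, and take finitely many unit vectors $s'\in V$ at distance at least $\epsilon^{1/8}$ from $s$. Some code has $P_e(\nu_s,1+\epsilon)\ge1-\beta'$ and $P_e(\nu_{s'},1/(1+\epsilon))\le\beta'$ for all these $s'$.

For (a), we use the Borsuk–Ulam argument for nonlinear widths [16]. Since $k<m$, some $s$ satisfies $\Phi(\mathbf G(s))=\Phi(\mathbf G(-s))$. Apply (S) with $s'=-s$. The code has length $O(\Lambda^{2D}/(\beta^2\epsilon))$, which is at most $\epsilon^{-2}$ for small $\epsilon$.

For (b), choose a finite set $\mathcal N$ of unit vectors such that every unit vector $s'$ has $\langle s,s'\rangle\ge1/2$ for some $s\in\mathcal N$. For such a pair,
$$\phi_s(\mu_{s'})\le\phi_s(\mu_0)-\epsilon^{1/4}/2.$$
For each $s\in\mathcal N$, Lemma 6 and (14) give a code with FER at most $\beta/|\mathcal N|$ on $\mu_0$ at gain $1/(1+\epsilon)$. The same code has FER at least $1-\beta$ on all these $\mu_{s'}$ at gain $1+\epsilon$.

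Take the *product* of these codes, which sends their independent messages one after another. Its success probability is the product of theirs. It thus satisfies (12) for $\mu_0$ and every $\mu_{s'}$. Finally, any $k<m$ linear functionals on $V$ vanish together at some unit vector $s'$. ■

For codes of bounded length, the power margin can be removed.

*Corollary 7:* Let $n\ge2$ and $L=\lceil C\log n\rceil$. If $\Phi_L(\mu)=\Phi_L(\nu)$, then every code of length at most $n$ satisfies
$$P_e(\nu,1)\le(1+\delta)^2P_e(\mu,1).$$
For $N\ge n$, every continuous feature map with this property has dimension $\Omega(\log^Dn)$.

*Proof:* Apply Lemma 1(a) and (c) to each coordinate of (11). This gives $-\frac{d}{dt}\tilde P(\nu,t)\le Cn\tilde P(\nu,t)$ for $t\in[1,5/4]$. The proof of Theorem 3 establishes (9), so Lemma 2 yields
$$\tilde P(\nu,1)\le e^{Cn\epsilon}\tilde P(\nu,1+\epsilon)\le e^{Cn\epsilon}\tilde P(\mu,1).$$
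Take $\epsilon=c/n$ and use (5). For the converse, take $\epsilon=n^{-1/2}$ and small $\beta$ in Theorem 4(a). ■

## IV. Application to MIMO-OFDM Systems

Table I collects the resulting costs. Except in Section IV-D, the lower bounds below assume that $\epsilon$ is small and $N\ge1/\epsilon$. The upper bounds hold for every $N$.

**TABLE I. Cost of adaptation with SNR margin $1+\epsilon$, where $\Lambda=\log(1/\epsilon)$**

| Resource | Linear equalization | Joint detection |
|---|---|---|
| Continuous features | $\Theta(\Lambda)$ | $\Theta(\Lambda^{N_s^2})$ |
| Ordered SNR features | $\Theta(1/\epsilon)$ | not applicable |
| Bits per channel | $\Theta(\Lambda^2)$ | $\Theta(\Lambda^{N_s^2+1})$ |
| Training samples | $\exp\Theta(\Lambda^2)$ | $\exp\Theta(\Lambda^{N_s^2+1})$ |

### A. Spectral Efficiency

Divide the range of $\Phi_L$ into cubes of side $\epsilon^{C_2}$, which we call *cells*. Choose a representative profile in each occupied cell. Assign to the cell the highest-rate option that has FER at most $\mathcal T/(1+\delta)$ on the representative at gain $1/(1+\epsilon)$.

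By Theorem 3, this rule meets the target $\mathcal T$ on every channel with no extra power. By Theorem 3 again, its rate is at least that of an oracle that knows the whole channel and works at gain $(1+\epsilon)^{-2}$ with target $\mathcal T/(1+\delta)^2$.

Consequently, any learner that is consistent for the expected rate in the sense of [1], when given the features (3), asymptotically earns at least this oracle's expected rate. This holds for every menu and every fading distribution.

Ordered SNRs need exponentially more features to be $\epsilon$-sufficient.

*Theorem 8:* For $D=1$, the least number of fixed ranks whose ordered SNRs are $\epsilon$-sufficient is $\Theta(1/\epsilon)$.

*Proof:* If $N\le C/\epsilon$, use all ranks. Otherwise use $O(1/\epsilon)$ ranks, including $1$ and $N$, with gaps at most $c\epsilon N$. Two sorted vectors that agree at these ranks have mean absolute difference at most $c\epsilon(b-a)$. For small $c$, Lemma 1(a) then gives (9).

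Conversely, suppose that $k$ ranks suffice. If $k\ge N/2$, we are done. Otherwise some run of at least $N/(2k+2)$ consecutive ranks is unobserved. Put all lower ranks at $a$ and all higher ranks at $b$. Put the run at $a$ in one channel and at $b$ in another.

The features agree, while the mutual informations with uniform input differ by at least $c/(k+1)$. By (14) and Lemma 6, some code violates (2) unless $c/(k+1)\le C\epsilon$. ■

### B. Memory Usage

The next result gives the number of bits needed to store or feed back a channel description that serves all codes. Its order is that of the metric entropy of analytic functions of $D$ variables [17].

*Theorem 9:* The least number of values of an $\epsilon$-sufficient map, continuous or not, is $\exp\Theta(\Lambda^{D+1})$.

*Proof:* The features lie in $[0,1]$, so there are at most $\exp(C\Lambda^{D+1})$ cells. The cell index is $\epsilon$-sufficient.

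For the converse, let $\mathcal S$ be a maximal $\epsilon^{1/8}$-separated subset of the unit sphere of $V$. Its projection on a hyperplane through the origin is an $\epsilon^{1/8}$-net of the unit ball there. Comparing volumes gives
$$|\mathcal S|\ge\epsilon^{-(m-1)/8}\ge\exp(c\Lambda^{D+1}).$$
By (S), an $\epsilon$-sufficient map takes distinct values on the channels $\mathbf G(s)$, $s\in\mathcal S$. ■

### C. Training Overhead

*Theorem 10:* Let the learner have $n_{\rm tr}$ training samples and be tested on an independent channel from the same distribution.

(a) Some learner makes an $\epsilon$-good decision with probability at least $1-\exp(C\Lambda^{D+1})/n_{\rm tr}$, for every menu and every channel distribution.

(b) If $n_{\rm tr}\le\exp(c\Lambda^{D+1})$, every learner fails to do so with probability at least $1/4$ for some menu and distribution. This holds even if the menu has one code, and the learner sees whole channels and knows their distribution.

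*Proof:* For (a), store one training label in each visited cell. If $\mu\approx_\epsilon\nu$, then (2) shows that the label of $\nu$ is $\epsilon$-good at $\mu$. The learner can therefore fail only in an unvisited cell. A cell of probability $\eta$ contributes $\eta(1-\eta)^{n_{\rm tr}}\le1/n_{\rm tr}$ to the failure probability.

For (b), take $\mathcal S$ from Theorem 9 and put
$$\beta'=\frac{\min\{\mathcal T/(1+\delta),\ 1-(1+\delta)\mathcal T\}}{2|\mathcal S|}.$$
For $s\in\mathcal S$, let $\mathcal C_s^1$ be the code from (S) that fails at $s$ and succeeds at all other points of $\mathcal S$. Let $\mathcal C_s^0$ have the same number of messages and FER at most $\beta'$ for all state distributions on $\mathcal G^+$. Repeating distinct words sufficiently often gives such a code. Pad the two codes to equal length with constant symbols.

For $\omega\in\{0,1\}^{\mathcal S}$, let $\mathcal C_\omega$ be the product of the codes $\mathcal C_s^{\omega_s}$. Its rate and length do not depend on $\omega$. At $\mathbf G(s)$ there are two cases.

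- If $\omega_s=0$, the FER at gain $1/(1+\epsilon)$ is at most $\mathcal T/(1+\delta)$. The label and the only good decision are to transmit.
- If $\omega_s=1$, the FER at gain $1+\epsilon$ exceeds $(1+\delta)\mathcal T$. The label and the only good decision are to stay idle.

Draw $\omega$ uniformly, and draw channels uniformly from $\{\mathbf G(s):s\in\mathcal S\}$. If $n_{\rm tr}\le|\mathcal S|/2$, the test channel is unseen with probability at least $1/2$. Its bit is then independent of the training data. The average failure probability is at least $1/4$, so some $\omega$ attains this value. ■

### D. Other Interleavers, Decoders and SNR Ranges

Three assumptions behind the upper bound can each be relaxed at some cost.

*Proposition 11:*

(a) Suppose that $N=n$ and symbols are assigned to subchannels by a uniform random permutation. Let the profiles of $\mathbf G$ and $\mathbf G'$ satisfy the hypothesis of Theorem 3. If $n\ge C\epsilon^{-D-2}$, every code of length $n$ satisfies
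$$P_e^{\rm perm}(\mathbf G',(1+\epsilon)^3)\le(1+\delta)\big(P_e^{\rm perm}(\mathbf G,1)+2e^{-cn\epsilon^2}\big).$$

(b) Let $D=1$ and use PSK. For any fixed decoder acting on the symbol log-likelihood ratios, including an iterative one, profiles with equal $\Phi_L$ give FERs within $Cne^{-cL}$ of each other.

(c) Let $D=1$, and allow all profiles on $[0,b]$ with mean at least $a$. Then $O(\Lambda^2)$ features are $\epsilon$-sufficient.

*Proof:* (a) Let $\bar F$ be the average of (11) over permutations of its arguments. Let $h_i$ be its derivative in $G_i$ along $\mathbf I$. By Lemma 1, changing $G_i$ within $\mathcal G^+$ changes $h_i$ by at most a constant factor. Lemma 1 for $\mathcal X^2$ and block diagonal states gives the same for $h_i+h_j$.

When $G_i=G_j$, symmetry gives $h_i=h_j$. It follows that $h_j\le Ch_i$ everywhere. Differentiating along a straight path now shows, for $\mathbf A,\mathbf B\in\mathcal G^n$ and $1\le t\le2$, that
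$$\frac1n\sum_i\|A_i-B_i\|\le c\epsilon\quad\Longrightarrow\quad\bar F(t\mathbf A)\le\bar F((1+\epsilon)t\mathbf B).\tag{19}$$

Compare a tuple with $n$ i.i.d. draws from its profile. Partitioning $\mathcal G$ into sets of diameter $r$ shows that the best matching has expected mean distance at most $C(r+(nr^D)^{-1/2})$. Take $r$ to be a small multiple of $\epsilon$. By the bounded differences inequality, the condition in (19) holds after reordering, except with probability $\eta=e^{-cn\epsilon^2}$.

Let $\mu,\nu$ be the two profiles. Since $0\le\bar F\le1$, Lemma 2 gives
$$\bar F(\mathbf G)\le1-\tilde P(\mu,1+\epsilon)+\eta\le1-\tilde P(\nu,(1+\epsilon)^2)+\eta\le\bar F((1+\epsilon)^3\mathbf G')+2\eta.$$
Now apply (5).

(b) For PSK, the log-likelihood ratios are functions of $Y$ alone. Given $x$, the density of $Y$ is $\int\ell_x\varphi_G\,d\mu$. The integrand is holomorphic on $\Omega$ and bounded there by $Ce^{-c|y|^2}$. Apply the approximation used in Theorem 3 for each $y$. The two output distributions are within $Ce^{-cL}$ in total variation, and we sum over the $n$ symbols.

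(c) For a small fixed $\rho$, we have $|\varphi_{z\mathbf I}|\le C\varphi_{2\gamma\mathbf I}$ whenever $|z-\gamma|<\rho\gamma$ and $0<\gamma\le3b$. The proof of Lemma 1(a) therefore gives $|g_w'|\le CE_w$ on all these discs. In particular, raising all SNRs below $c'\epsilon$ to $c'\epsilon$ changes each integral in (9) by at most $Cc'\epsilon E_w$.

As a function of $\log\gamma$, the function $g_w(t\gamma)-g_w(a)$ is holomorphic and bounded by $CE_w$ on a fixed-width neighborhood of $[\log(c'\epsilon),\log b]$. This interval has length $O(\Lambda)$, so the neighborhood contains a Bernstein ellipse of parameter $1+c/\Lambda$. Truncating the Chebyshev series at degree $k$ leaves an error of at most $C\Lambda e^{-ck/\Lambda}E_w$.

Thus equality of the first $O(\Lambda^2)$ moments of $\log\max(\gamma,c'\epsilon)$ gives (9) with any prescribed constant, provided $c'$ is small enough. Finally, $g_w$ is nondecreasing by (6), and each profile has mass at least $a/(2b)$ on $[a/2,b]$. Lemma 1(b), with $a/2$ in place of $a$, supplies the gain needed for (10). The rest of Lemma 2 is unchanged. ■

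## V. Conclusions

We have determined the number of features, bits and samples needed to adapt an ideally interleaved MIMO-OFDM link within a given SNR margin. Exponential effective SNRs are optimal up to a constant factor, for both linear equalization and joint detection. With them, a consistency theorem on the feature space becomes a guarantee relative to full channel knowledge.

The results concern orders of growth. The constants depend on the constellation, the SNR range and $\delta$, and we have not optimized them. The lower bounds are worst cases over codes and channels, so a particular standard code on channels with few taps may need less. The exact dependence on $\delta$, and the treatment of deterministic interleavers and imperfect channel estimates, remain open.
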